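# Convergence of Sum of Outer Products Dictionary Learning (SOUP-DIL): A Sharp Criterion and a Stable Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** SOUP-DIL is an exact cyclic block coordinate descent method for $\ell_0$ penalized dictionary learning. Ravishankar, Nadakuditi and Fessler proved that its accumulation points are critical if none of them has a thresholding tie. They conjectured that this hypothesis holds with probability one for continuously distributed data. For the unmodified algorithm, we show that a single tie-free accumulation point forces the whole sequence to converge with finite length, at a linear rate for almost all data. For all but countably many penalty weights, this condition is also necessary for convergence. We then disprove the conjecture. On a nonempty open set of data matrices and initializations, the iterates fail to converge and have a non-critical accumulation point. Thus both conclusions of the earlier theorem can fail with positive probability from a fixed initialization.

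## I. Introduction

Dictionary learning represents training signals as sparse combinations of learned atoms. The resulting problems are non-convex, and their sparsity penalties are often discontinuous. This work studies when the iterates of one efficient method converge. We first review what is known and then state our contributions.

### A. Dictionary Learning and Its Convergence

Many algorithms, including K-SVD [3], alternate between updating coefficients and atoms. Local recovery guarantees under generative models are available for some alternating schemes [4]. For arbitrary data, whole-sequence convergence is known for proximal methods [5], [6], in which every large move lowers the objective by a definite amount. Exact hard thresholding lacks this property, since a coefficient can jump between zero and the threshold at almost no gain. For a fixed dictionary, Hazimeh and Mazumder [7] obtain convergence of cyclic descent by inserting extra "spacer" steps.

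SOUP-DIL [1], [2] uses neither device. Theorem 3 of [1] assumes that *every* accumulation point is free of ties. It concludes that the accumulation points are critical and that successive differences tend to zero. It gives neither convergence of the sequence nor a rate. Conjecture 1 of [1] asserts that the assumption holds almost surely when the signals are drawn independently from an absolutely continuous distribution on a ball.

### B. Contributions

Theorem 1 weakens the hypothesis of [1] to *one* tie-free accumulation point and strengthens the conclusion to convergence with finite length. It also gives a converse and a generic linear rate. Theorem 2, our principal result, shows that the hypothesis cannot be removed, even for almost all data and almost all initializations.

The proof of Theorem 1 follows the Łojasiewicz method [8], which Uschmajew [9] applied to exact rank-one updates. Hu and Ye [10] derive generic linear rates for other least squares problems from Morse-type arguments.

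Powell [11] showed that exact cyclic descent can approach non-stationary points of specially designed functions. In Theorem 2 the form of the objective is prescribed, and the failure survives all small perturbations. The construction borrows two ideas. Many projections onto slowly turning lines rotate a vector with little loss (see, e.g., [12]). The workload of a cyclically served system of queues is governed by its load and switching times [13].

### C. Organization

Section II recalls the problem and the algorithm. Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Formulation and Algorithm

### A. $\ell_0$ Penalized Formulation

Let $Y\in\mathbb R^{n\times N}$ and $L>\lambda>0$. The unknown $z=(C,D)$ consists of $C\in\mathbb R^{N\times J}$ and $D\in\mathbb R^{n\times J}$, with columns $c_j$ and $d_j$. With $F(z)=\|Y-DC^T\|_F^2$, the problem is
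$$
\min_z\ F(z)+\lambda^2\|C\|_0\quad\text{s.t.}\quad \|d_j\|_2=1,\ \ \|c_j\|_\infty\le L\ \ \forall j. \tag{P1}
$$
Let $f$ denote this objective, extended by $+\infty$ outside the feasible set. Unmarked norms are Euclidean or Frobenius norms.

### B. Algorithm

Write $R=Y-DC^T$, $E_j=R+d_jc_j^T$ and $b_j=E_j^Td_j$. One *sweep* of SOUP-DIL performs two updates for each $j=1,\dots,J$ in turn.

1. *Sparse coding.* Replace $c_j$ by $b_j$, with entries of magnitude less than $\lambda$ set to zero and the others clipped to $[-L,L]$.
2. *Atom update.* Replace $d_j$ by $E_jc_j/\|E_jc_j\|$ if $c_j\ne0$, and by the first standard basis vector otherwise.

Each update minimizes $f$ exactly in its column [1, Propositions 1 and 2]. We write $z^t=(C^t,D^t)$ for the result of $t$ sweeps from a feasible $z^0$.

## III. Convergence Analysis

### A. Definitions and Notations

A feasible point has a *tie* if some $b_j$ has an entry of magnitude $\lambda$. At a point without ties, every sparse coding subproblem has a unique solution.

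A point is *critical* if $0\in\partial f(z)$, where $\partial$ is the limiting subdifferential [14]. The nonsmooth part of $f$ is separable across columns. Hence a point that minimizes $f$ in each column separately is critical, and at a critical point $Rc_j$ is a multiple of $d_j$ for every $j$.

By [1, Theorem 1], the iterates are bounded, $f(z^t)$ decreases to a limit $f^*$, and $f=f^*$ at every accumulation point.

### B. Main Results

**Theorem 1.** *Consider the following properties of a SOUP-DIL sequence.*

- *(a) Some accumulation point has no tie.*
- *(b) The support of $C^t$ is eventually constant.*
- *(c) $\|C^t-C^{t-1}\|\to0$.*
- *(d) $\sum_t\|z^t-z^{t-1}\|<\infty$, and the limit $z^*$ minimizes $f$ in each column separately. In particular, $z^*$ is critical.*

*Then:*

1. *For all data and parameters, (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Leftrightarrow$ (d).*
2. *Fix any $Y$, $L$ and $z^0$. For all but countably many $\lambda\in(0,L)$, the four properties are equivalent.*
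3. *Fix $L$ and the dimensions. For $Y$ outside a Lebesgue null set, and for every $\lambda$ and $z^0$, property (d) implies $\|z^t-z^*\|=O(\varrho^t)$ for some $\varrho<1$.*

*Proof:* See Appendix A. ∎

Thus every run either converges to a critical point or has a tie at all of its accumulation points. The next theorem shows that non-convergence is not confined to a null set.

**Theorem 2.** *There is an integer $n$ with the following property. Let $J=n+9$, $N\ge4$ and $\lambda>0$. There exist $L_0>\lambda$ and a nonempty open set*
$$\mathcal U\subset\mathbb R^{n\times N}\times\mathbb R^{N\times J}\times(\mathbb S^{n-1})^J$$
*such that, for every $(Y,C^0,D^0)\in\mathcal U$ and every $L\ge L_0$, the initial point is feasible and:*

1. *$\|C^t-C^{t-1}\|\ge\lambda$ for infinitely many $t$;*
2. *some accumulation point is not critical;*
3. *every accumulation point has a tie.*

*The choice $L=\|Y\|_F$ suggested in [1] satisfies $L\ge L_0$ throughout $\mathcal U$.*

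*Proof:* See Appendix B. ∎

**Corollary 1.** *Conjecture 1 of [1] is false. There is a fixed initialization such that, for independent signals uniform on a suitable ball, the hypothesis and both conclusions of [1, Theorem 3] fail with positive probability. The same holds for an independent random initialization with positive density on the feasible set, for fixed $L\ge L_0$.*

*Proof:* The set $\mathcal U$ contains the product of a bounded open set of data and an open set of initializations. Take a ball containing all the signals in those data. ∎

In the construction, one signal is nearly $\lambda$ times the sum of two atoms. Each of these atoms has three almost identical copies, and the two coefficients pass from copy to copy forever. The remaining atoms sustain a slowly decaying oscillation of the residual. The waiting times between transfers act as a feedback that steers the coefficients toward $\lambda$. The algorithm therefore creates the ties itself, which is why perturbing the data does not remove them.

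## IV. Conclusions

For all but countably many penalty weights, SOUP-DIL converges exactly when it has a tie-free accumulation point. This condition fails on an open set of inputs, where criticality fails too. Our counterexample uses a large dimension and nonzero initial coefficients, and it does not indicate how often failure occurs in practice. Whether the conjecture holds under the additional restriction $C^0=0$ remains open.

## Appendix A: Proof of Theorem 1

In this appendix, $A$ denotes positive constants independent of $t$. After the first sweep, every nonzero coefficient has magnitude at least $\lambda$. Hence (d) $\Rightarrow$ (c) $\Rightarrow$ (b), and iterates close to an accumulation point share its support.

### A. Two Inequalities

If a new code $c_j$ is nonzero, then
$$\|E_jc_j\|\ge b_j^Tc_j\ge\|c_j\|^2\ge\lambda^2 .$$
The atom update lowers $F$ by $\|E_jc_j\|$ times the squared displacement of $d_j$. A coding update that preserves the support is the projection of $b_j$ onto a convex set containing the old code. It therefore lowers $F$ by at least its squared displacement. Atoms whose codes remain zero do not move. Thus, for $t\ge1$, if $C^t$ and $C^{t+1}$ have the same support,
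$$
f(z^t)-f(z^{t+1})\ge\min(1,\lambda^2)\,\|z^{t+1}-z^t\|^2. \tag{1}
$$

A *face* is a manifold obtained by requiring unit atoms, fixing some entries of $C$ at values in $\{0,\pm L\}$, and letting the other entries range over $\mathbb R$. There are finitely many faces, and each is closed and analytic.

Let $\mathcal M_t$ be the face that fixes exactly those entries of $C^t$ lying in $\{0,\pm L\}$. Each component of the gradient of $F$ on $\mathcal M_t$ vanished just after the corresponding update in sweep $t$. By Lipschitz continuity,
$$\|\operatorname{grad}_{\mathcal M_t}F(z^t)\|\le A\|z^t-z^{t-1}\| .$$

For an analytic function $F$ on an analytic manifold and a point $z^*$, the Łojasiewicz inequality [15] provides $\theta\in[1/2,1)$ such that $|F-F(z^*)|^\theta\le A\|\operatorname{grad}F\|$ near $z^*$. Apply it at an accumulation point $z^*$, on each face containing $z^*$. With $\gamma_t=f(z^t)-f^*$, we obtain
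$$
\gamma_t^\theta\le A\|z^t-z^{t-1}\|\qquad\text{whenever $z^t$ is close to $z^*$.} \tag{2}
$$

### B. Convergence of the Whole Sequence

We claim that under (a) or (b), some accumulation point $z^*$ satisfies
$$
z^{t_k}\to z^*\ \Longrightarrow\ z^{t_k+1}\to z^* \tag{3}
$$
for every subsequence. Under (b), this follows from (1).

Under (a), let $z^*$ have no tie. As in [1], we argue by induction through the sweep. Suppose the state before the update of $c_j$ tends to $z^*$. Thresholding is continuous at $b_j(z^*)$, so the new code tends to the unique minimizer $\hat c_j$ of the coding subproblem at $z^*$. The objective values before and after the update both tend to $f^*$. Hence $c_j^*$ is also a minimizer, and $\hat c_j=c_j^*$. If $c_j^*\ne0$, the squared displacement of the atom is at most $\lambda^{-2}$ times the decrease in $f$, which tends to zero. If $c_j^*=0$, the old and new atoms coincide for large $k$. This proves (3).

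By (3), there is a ball $U$ around $z^*$ such that, for all large $t$ with $z^t\in U$, inequality (1) holds and (2) holds at $t+1$. For such $t$,
$$
\gamma_{t+1}^{2\theta}\le A(\gamma_t-\gamma_{t+1}),\qquad
\|z^{t+1}-z^t\|\le A(\gamma_t-\gamma_{t+1})^{1/2}. \tag{4}
$$
If $\gamma_{t+1}\ge\gamma_t/2>0$, the step is therefore at most $A(\gamma_t-\gamma_{t+1})\gamma_t^{-\theta}$. Otherwise it is at most $A\gamma_t^{1/2}\le A\gamma_t^{1-\theta}$. In both cases,
$$\|z^{t+1}-z^t\|\le A\big(\gamma_t^{1-\theta}-\gamma_{t+1}^{1-\theta}\big).$$

Start from a late iterate sufficiently close to $z^*$. Telescoping shows that the sequence never leaves $U$ and has finite length. Passing to the limit in the optimality inequality of each update gives (d). This proves part 1.

### C. Necessity

Fix $Y$, $L$ and $z^0$. The sequence of supports determines the whole run, because $\lambda$ is used only to select supports. There are countably many eventually constant sequences of supports. As $\lambda$ varies, the convergent runs therefore have only countably many limits. Each limit has a tie for at most $NJ$ values of $\lambda$. For all remaining $\lambda$, (d) implies (a). This proves part 2.

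### D. Linear Rate

If $\theta=1/2$, then (4) gives geometric decay of $\gamma_t$ and of the steps. It suffices to obtain this exponent, for almost every $Y$, at every stationary point of $F$ on a fixed face $\mathcal M$.

Put $\Phi(z)=DC^T$ and
$$\mathcal V=\{(z,Y):\operatorname{grad}_{\mathcal M}F(z)=0\},$$
and let $H$ be the Hessian of $F$ on $\mathcal M$. Every semialgebraic set is a finite disjoint union of smooth manifolds [16]. We may thus partition $\mathcal V$ into finitely many manifolds on each of which $H$ has constant rank. By Sard's theorem, almost every $Y$ is a regular value of all their projections to the data space.

Fix such a $Y$ and a stationary point $z$. There is a smooth local section $Y'\mapsto\zeta(Y')$ through $z$ within one of these manifolds. Differentiating stationarity gives $H\,\mathrm d\zeta=2\,\mathrm d\Phi^T$. Hence $\ker H\subset\ker\mathrm d\Phi$ along the section.

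Stationarity means that $Rc_j=\eta_jd_j$ for some scalars $\eta_j$, and that $R^Td_j$ vanishes at the free entries of $c_j$. Let $v=(\dot C,\dot D)\in\ker H$. Since $\mathrm d\Phi\,v=0$, linearizing these equations shows that $R^T\dot d_j$ vanishes at the free entries and that
$$R\dot c_j=\dot\eta_jd_j+\eta_j\dot d_j .$$
The vector $\dot c_j$ is supported on the free entries. Inner products with $d_j$ and $\dot d_j$ therefore give $\dot\eta_j=0$ and $\eta_j\dot d_j=0$, so $R\dot c_j=0$.

Let $\zeta\oplus v$ have codes $c_j+\dot c_j$ and atoms $(d_j+\dot d_j)/\|d_j+\dot d_j\|$. It satisfies the stationarity equations with the same $R$. It is thus stationary for the data
$$R+\Phi(\zeta\oplus v)=Y'+O(\|v\|^2).$$
Near $(Y',v)=(Y,0)$, this defines an immersion with image in $\mathcal V$ and dimension $nN+k$, where $k=\dim\ker H$.

In a chart at $z$, project the stationarity equations onto the range of $H(z)$. The projected equations define a manifold of the same dimension $nN+k$ containing $\mathcal V$. Because of the immersion, the two sets coincide near $(z,Y)$. For the fixed data $Y$, the stationary set near $z$ is therefore a manifold $S$ with tangent space $\ker H$. Taylor's formula gives
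$$|F-F(z)|\le A\operatorname{dist}(\cdot,S)^2,\qquad \operatorname{dist}(\cdot,S)\le A\|\operatorname{grad}F\| .$$
Thus $\theta=1/2$, which proves part 3. ∎

## Appendix B: Proof of Theorem 2

Scaling $Y,C,L,\lambda$ together reduces the proof to $\lambda=1$. Additional signals of norm less than $1$, started with zero coefficients, never enter the updates. We therefore take $N=4$. The signals are $y_0,\dots,y_3$, with residual columns $r_0,\dots,r_3$. Sweeps are now numbered from $t=0$.

We choose constants in this order: a small $\tau$, a small $h=\varepsilon^2$, a large $K$, a small $\vartheta$, and a small $\delta_0$. Constants in $O(\cdot)$ are absolute. Those in $O_h(\cdot)$ may depend on $\tau$ and $h$, and those in $O_K(\cdot)$ may also depend on $K$. The symbol $o(1)$ refers to $\vartheta\to0$ with $\tau,h,K$ fixed. In particular, the $o(1)$ errors of a whole sweep can be made $O(h^2)$.

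### A. The Reference Configuration

Choose $\varepsilon$ so that $\theta_0=\arcsin\varepsilon$ is not a rational multiple of $\pi$. Set
$$
P=\lceil h^{-2}\rceil,\qquad M=\sqrt{h^{-1}-4},\qquad \beta=\tfrac13-\tfrac h\tau,\qquad \beta_j=\beta+(-1)^j,
$$
$$(\sigma_0,\dots,\sigma_5)=(1,-1,-1,1,1,-1).$$
Let $n=P+9$, and let $u_0,u_1,e_0,w_1,\dots,w_{P+6}$ be an orthonormal basis of $\mathbb R^n$. There are three kinds of atoms.

| Atom | Direction | Coefficients for $(y_0,y_1,y_2,y_3)$ |
|---|---|---|
| Carrier $j$, $0\le j\le5$ | $u_{j\bmod2}$ | $(x_j,\ 0,\ -2\sigma_j,\ M)$ |
| Absorber $j$, $0\le j\le5$ | $(u_0+u_1)/\sqrt2$ | $(0,\ 0,\ 0,\ -\sqrt2M^3/\beta_j)$ |
| Clock atom of angle $\theta$ | its own $w_i$ | $(0,\ -\Lambda\sin\theta,\ \Lambda\cos\theta,\ 0)$ |

For $j=0,\dots,5$, a sweep visits a clock atom of angle $\theta_0$, then absorber $j$, then carrier $j$. It ends with $P$ clock atoms of angles $\theta_0+i\pi/P$, for $i=0,\dots,P-1$. Thus $J=P+18=n+9$.

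Choose $\Lambda$ larger than the magnitudes of all carrier and absorber coefficients, and so large that both coefficients of every clock atom exceed $2$ in magnitude. Put $L_0=2\Lambda$. No clipping will occur.

Let $y_0=u_0+u_1$, and let $y_1,y_2,y_3$ be represented exactly by the table. Then $\|Y\|_F\ge\Lambda\sqrt{P+6}>L_0$.

From now on $d_j$ denotes carrier $j$, with indices modulo $6$. A carrier is *active* if $x_j\neq0$, and the reference value of $x_j$ is then $1$.

### B. Scaled Variables

We first record the effect of updating an atom $d$ whose new code is $c$. Sparse coding replaces $r_i$ by $(I-dd^T)r_i$ for each $i$ in the support of $c$. In terms of these projected residuals, the new atom is $d^+=(d+q)/\|d+q\|$, where
$$
q=\frac{\sum_ic_ir_i}{\|c\|^2}\perp d,\qquad d^+-d=q-\tfrac12\|q\|^2d+O(\|q\|^3). \tag{5}
$$
The final residuals $r_i^+=r_i-c_i(d^+-d)$ satisfy
$$
\sum_ic_ir_i^+=\|c\|^2\Big(\tfrac12\|q\|^2d+O(\|q\|^3)\Big). \tag{6}
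$$

A *step* runs from the end of one clock atom's update to the end of the next. Six steps per sweep contain a carrier, and $P$ do not.

At the end of a step in sweep $t$, let $\nu\in\mathbb R^2$ be the unit vector orthogonal to the coefficients of the clock atom just updated and close to $(\cos\theta,\sin\theta)$. Define
$$
r=\nu_1r_1+\nu_2r_2,\qquad \delta=\varepsilon^3\|r\|,\qquad e=(-1)^t\frac{r}{\|r\|},\qquad \alpha(d)=\frac{e^Td}{\delta}.
$$
Write $\alpha_j=\alpha(d_j)$ and $\alpha_*=\alpha(y_0)$.

Let $s_j$ be a sign that starts at $\sigma_j$ and is reversed at every update of carrier $j$. Just before that update, $s_j=(-1)^t\sigma_j$ and
$$
(s_js_{j+1},\ s_js_{j+3},\ s_js_{j+5})=(-1)^j(-1,\ 1,\ -1). \tag{7}
$$
Finally, put
$$
a_j=\alpha_j-s_j,\qquad p_j=\frac{y_0^Td_j-\|y_0\|^2/2}{\delta^2},\qquad Q_j=-\tfrac32-p_j-\tfrac12\alpha_j^2+\alpha_*\alpha_j .
$$
For active carriers, let $\xi_j=(x_j-1)/\delta^2$. For $j,k$ of opposite parity, let $v_{jk}=y_0-d_j-d_k$.

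Call a state *controlled* if it satisfies the following conditions.

- **(C1)** The support is as in the table, with either one active carrier or two of opposite parity. The signal $y_0$, the atoms and the nonzero coefficients are within $\vartheta$ of their reference values, and $0<\delta\le\vartheta$.
- **(C2)** $|a_j|,|\alpha_*|\le\sqrt h$, $\ |Q_j|\le5\tau$, and $0\le\xi_j\le3$.
- **(C3)** $|\alpha(w)|\le K$ and $|w^Tv_{jk}|\le K\delta^2$ for every current clock atom $w$.

In a controlled state,
$$p_j=-2-Q_j+O(\sqrt h). \tag{8}$$

*Initialization.* Keep $y_0$, the absorbers, the clock atoms and all coefficients other than the $x_j$ at their reference values. Let
$$(\bar Q_3,\bar Q_2,\bar Q_5,\bar Q_4,\bar Q_1,\bar Q_0)=\tfrac{\tau}{15}(5,4,3,2,1,0).$$
Take $d_j$ to be the normalization of
$$u_{j\bmod 2}+\delta_0\sigma_je_0-\delta_0^2\big(\tfrac32+\bar Q_j\big)u_{(j+1)\bmod2}.$$
Set $x_0=x_3=1+2\delta_0^2$ and all other $x_j=0$. Choose $y_1,y_2,y_3$ so that
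$$
(r_1,r_2)=\varepsilon^{-3}\delta_0(\cos\theta_0\,e_0,\ \sin\theta_0\,e_0),\qquad r_3=2M\delta_0e_0 .
$$
These signals tend to their reference values as $\delta_0\to0$. The first clock update changes nothing. It leaves a controlled state with $\delta=\delta_0$, $\alpha_*=0$, $a_j=o(1)$ and $Q_j=\bar Q_j+o(1)$. The quantities in (C3) are zero.

### C. The Effect of One Step

**Lemma 1.** *Suppose the run has been controlled so far, and consider a step containing carrier $j$.*

*(i) Suppose exactly one other carrier $k$ is active, and that its parity is opposite to that of $j$. Put $\rho=\alpha_*-\alpha_j-\alpha_k$. The number thresholded to obtain $x_j$ is $1+\delta^2\xi$, where*
$$\xi=-p_k-\tfrac12\rho^2+o(1). \tag{9}$$
*In all other cases, $j$ stays inactive. No entry other than $x_j$ enters or leaves the support.*

*(ii) Let $\iota=1$ if $j$ is active after its update, and $\iota=0$ otherwise. Up to $O(h^2)$, the variables $a_l$, $\alpha_*$ and $Q_l$ change by the sum of the following contributions, evaluated before the step:*
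$$
\Delta a_j=\iota h(\alpha_*-a_j-a_k+s_j-s_k), \tag{10}
$$
$$
\Delta Q_j=h\beta_j+\iota h\big(\tfrac12\rho^2+\rho\alpha_k+p_j+\xi_k\big), \tag{11}
$$
$$
\Delta\alpha_*=\Delta a_l=-h\alpha_j\qquad(l\equiv j \bmod 2), \tag{12}
$$
$$
\Delta Q_l=\begin{cases}-h\alpha_j\alpha_*,&l\equiv j\bmod2,\\ -h\alpha_j\alpha_l,&l\not\equiv j\bmod 2.\end{cases} \tag{13}
$$
*For $l\ne j$, the variables $p_l$ and $\xi_l$ change by $O(h^2)$.*

*(iii) The $P$ steps without a carrier preserve the support and together change these variables by $O(h^2)$. A full sweep multiplies $\delta$ by a factor between $1-O(h^2)$ and $1-h^2$.*

*Proof:* **Thresholding.** Let $v=v_{jk}$. Expanding $\|d_j+v\|^2=\|y_0-d_k\|^2$, and the same identity with $j$ and $k$ exchanged, gives
$$d_j^Tv=-\delta^2p_k-\tfrac12\|v\|^2,\qquad d_k^Tv=-\delta^2p_j-\tfrac12\|v\|^2 .$$
The vectors $d_j,d_k,e$ and the clock atoms form a nearly orthonormal basis. Since $v=o(1)$, these identities and (C3) imply $v=\delta\rho e+O_K(\delta^2)$.

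The number thresholded is
$$d_j^T(y_0-x_kd_k)=1+d_j^Tv-\delta^2\xi_kd_j^Td_k ,$$
which gives (9). If $j$ is active after coding, then $r_0=v-\delta^2(\xi d_j+\xi_kd_k)\perp d_j$. Using $y_0=d_j+d_k+v$, we get
$$
r_0=\delta\rho e+O_K(\delta^2),\qquad y_0^Tr_0=\delta^2\big(\tfrac12\rho^2-p_j-\xi_k+o(1)\big). \tag{14}
$$

Throughout the step, $r_1,r_2,r_3$ are $o(1)$, and $r_0$ is within $o(1)$ of $0$, $u_0$ or $u_1$. For every other zero coefficient, the number thresholded thus has magnitude at most $1/\sqrt2+o(1)$. The nonzero coefficients of $y_1,y_2,y_3$ stay near values of magnitude at least $2$. This proves (i).

**The carrier update.** Put $\kappa=-2s_j$, and let $w^-$ be the preceding clock atom. By (6), the columns of $(r_1,r_2)-r\nu^T$ have the form $O_h(\delta^2)w^-+o(\delta^2)$. Hence
$$
r_2=(-1)^t\big(h^{-1}+o(1)\big)\delta e+O_h(\delta^2)w^-+o(\delta^2).
$$
Before the absorber acts, we have
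$$r_3=\pm M\delta\big((2+O(h))e+o(1)\big).$$
This holds initially, and (15) below shows that each carrier update restores it. By (6), the absorber leaves
$$r_3=-\frac{\beta_j\delta^2}{M}\big(u_0+u_1+O(h)\big).$$

The carrier's new code has squared norm $h^{-1}+\iota+o(1)$. Its coding update replaces $e$ by $e-\delta\alpha_jd_j$ in $r_2$. Substituting these expressions and (14) into (5) gives
$$
d_j^+-d_j=\delta\mu e+O_K(\delta^2),\qquad \mu=\frac{\kappa+\iota h\rho}{1+\iota h}+o(1), \tag{15}
$$
and
$$
\frac{y_0^T(d_j^+-d_j)}{\delta^2}
=\frac{\kappa(\alpha_*-\alpha_j)+\iota h(\frac12\rho^2-p_j-\xi_k)}{1+\iota h}-\frac{\mu^2}2-h\beta_j+O(h^2). \tag{16}
$$
With $e$ and $\delta$ held fixed, $\alpha_j$ increases by $\mu+o(1)$, $s_j$ by $\kappa$, and $p_j$ by (16). This gives (10). Moreover,
$$\Delta Q_j=-\Delta p_j-\tfrac12\mu^2+\mu(\alpha_*-\alpha_j)+o(1),$$
which gives (11) because $\alpha_*-\alpha_j=\rho+\alpha_k$.

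The same substitution shows that, for every clock atom $w$,
$$
\frac{w^T(d_j^+-d_j)}{\delta^2}=\frac{\iota h}{1+h}\,\frac{w^Tv_{jk}}{\delta^2}+O(|\alpha(w)|)+O_h(1). \tag{17}
$$

**The next clock atom.** Let $w$ be its direction before the update. Its atom update changes $(r_1,r_2)$ by a matrix that annihilates the new $\nu$. Only its coding update therefore affects the new vector $r^+$. The carrier has subtracted from $r_2$ its component along $d_j$ and $(-2\sigma_j+o(1))(d_j^+-d_j)$. Consequently,
$$
\begin{aligned}
\frac{(-1)^tr^+}{\|r\|}=(I-ww^T)\Big[&(1+o(1))e-h\delta\alpha_jd_j-(h^2\kappa+o(1))\frac{d_j^+-d_j}{\delta}\\
&+O_h(\delta)w^-+o(\delta)\Big].
\end{aligned} \tag{18}
$$
Taking norms gives $\delta^+/\delta=1-h^2\kappa\mu+o(1)$, where $\kappa\mu=4+O(h)$.

By (5) and (16), the inner products of $d_j^+-d_j$ with $d_j$ and $y_0$ are $O(\delta^2)$. The same is then true of the $O_K(\delta^2)$ remainder in (15). Every carrier is within $o(1)$ of $d_j$ or $y_0-d_j$, so the bound extends to all carriers.

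Now take inner products of (18) with the carriers and with $y_0$. Terms along clock atoms contribute $o(\delta)$, and we obtain (12). Inserting (12) in the definition of $Q_l$ gives (13). The change of $\delta$ contributes only $O(h^2)$. This proves (ii).

In a step without a carrier, (18) holds without the carrier terms and with $\cos(\pi/P)+o(1)$ as the coefficient of $e$. When a new sweep begins, the reversal of $\nu$ is compensated by the factor $(-1)^t$. Since $\cos^P(\pi/P)=1-O(h^2)$, part (iii) follows. ∎

### D. The Run Remains Controlled

We argue by induction on the steps. Assuming the preceding states are controlled, Lemma 1 describes the run through the next step. The estimates below then give (C1)–(C3) at the end of that step.

**1) The switching pattern.** By (8) and (9), a carrier $j$ tested against a partner $k$ has
$$
\xi=\begin{cases}Q_k+O(\sqrt h),&s_js_k=1,\\ 2+Q_k+O(\sqrt h),&s_js_k=-1.\end{cases} \tag{19}
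$$
In the second case it is always active after the test. In both cases an active carrier has $0\le\xi<5/2$.

Combining (7) and (19), the active pairs, written as (older, newer), follow the cycle
$$
(0,3)\to(3,2)\to(2,5)\to(5,4)\to(4,1)\to(1,0)\to(0,3).
$$
Indeed, the newer carrier always sees $s_js_k=-1$ and stays active. The older carrier sees $s_js_k=1$ and stays active until the newer carrier's $Q$ has fallen to $O(\sqrt h)$. When the older carrier $j$ switches off, carrier $j+1$ stays inactive. Carrier $j+2$ then sees the sign product $-1$ and switches on.

A *phase* runs from one activation to just before the next. The run starts inside the first phase. If the older carrier stays active $m$ times in a phase, so does the newer one. We call $T=hm$ the *length* of the phase. Complete phases alternately contain $6m+5$ and $6m+3$ carrier visits. A *cycle* of six complete phases with total length $T_c$ therefore visits each carrier exactly $T_c/h+4$ times.

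**2) The variables $Q_j$.** Suppose $j$ stays active. Let $\tilde\rho$ be the value of $\rho$ at its partner's last visit. By (9), the bracket in (11) equals
$$\tfrac12(\rho^2-\tilde\rho^2)+\rho\alpha_k+O(h^2).$$
The only exception is the first visit of the run, which costs a single error $O(h)$.

When all $a_l$ and $\alpha_*$ vanish, the quadratic expression is $0$ for the older carrier and $-2$ for the newer one. Under the same substitution, (7) shows that (13) contributes $-h(-1)^l$ to $Q_l$ per sweep. Together with $h\beta_l$, this makes $h\beta$ per sweep.

For the actual values, these quadratic expressions have two kinds of additional terms. Terms quadratic in $(a,\alpha_*)$ are $O(h)$ by (C2). Terms bilinear in $s$ and $(a,\alpha_*)$ cancel up to $O(h)$ over two consecutive sweeps of a phase, because $s$ is reversed while $(a,\alpha_*)$ changes by $O(h)$. After multiplication by $h$, their total effect in a phase is $O(h^{3/2}+hT)$.

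At an activation, $\rho=O(\sqrt h)$ and $\xi_k=2+O(\tau)$. By (8), the bracket in (11) is then $O(\tau)$.

Thus the newer carrier's $Q$ falls by $(2-\beta)T+O(h+hT)$ during a phase. By (C2), every phase has length at most $4\tau$. During a phase, or an initial part of one, we conclude that
$$
\Delta Q_{\rm newer}=-\tfrac53T+O(h),\qquad \Delta Q_l=\tfrac13T+O(h)\ \ \text{for the other five}. \tag{20}
$$

The $Q_j$ therefore behave as six queues that are emptied in turn. Let $V=\sum_jQ_j$. By (20), $V$ changes by $O(h)$ within a cycle, and all $Q_j\ge-O(\sqrt h)$.

The queue about to be emptied is the largest, up to $O(\sqrt h)$. This is because the waiting queues grow equally, and each of the others either started lower or was emptied more recently. By (19) and (20), every completed phase satisfies
$$\tfrac1{10}V-O(\sqrt h)\le T\le\tfrac35V+O(\sqrt h).$$
As long as $V\ge\tau/5$, it follows that $V/2\le T_c\le4V$.

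Over a complete cycle, the exact count of visits gives the finer estimate
$$
\Delta V=6\beta h\Big(\frac{T_c}h+4\Big)-2T_c+O(h\tau)
=h\Big(8-\frac{6T_c}{\tau}+O(\tau)\Big). \tag{21}
$$
For small $\tau$, this is positive when $\tau/5\le V\le\tau/4$ and negative when $V\ge3\tau$. Since $V$ starts at $\tau+o(1)$, it stays in $[\tau/5,4\tau]$. Hence $|Q_j|<5\tau$, and every completed phase has
$$\tau/60\le T\le3\tau. \tag{22}$$

**3) The variables $a_j$ and $\alpha_*$.** Define eight numbers $g_0,\dots,g_5,G_0,G_1$, up to a common additive constant, by
$$a_j=(-1)^j(g_j-G_{j\bmod2}),\qquad \alpha_*=G_1-G_0 .$$
Up to $O(h^2)$, equations (10) and (12) become
$$
\begin{aligned}
\Delta g_j&=\iota h(g_k-g_j)+\iota h(-1)^j(s_j-s_k),\\
\Delta G_{j\bmod2}&=h(g_j-G_{j\bmod2})+h(-1)^js_j .
\end{aligned} \tag{23}
$$
Without the terms in $s$, these updates take convex combinations. They do not increase the *spread*, meaning the maximum minus the minimum.

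By (22), each number keeps weight at least $1/2$ on its own initial value throughout a phase. The newer carrier acquires weight at least $\tau/240$ on the older carrier's initial value. Each $G_i$ acquires at least that weight on every carrier of parity $i$. After six phases, all eight numbers therefore have weight at least some $c(\tau)>0$ on the initial value of the first older carrier. A cycle thus contracts the spread by the factor $1-c(\tau)$.

The terms in $s$ have size $O(h)$ and reverse sign between consecutive sweeps of a phase. Each averaging matrix is $I+O(h)$, so two such sweeps contribute $O(h^2)$. A cycle has $O(1/h)$ sweeps, of which $O(1)$ are left unpaired. These terms and the errors therefore add $O(h)$ over a cycle or any part of it.

The spread consequently remains $O(h/c(\tau))$, which is less than $\sqrt h$ for small $h$. This completes (C2).

**4) Components along clock atoms.** Fix a clock atom $w$. Just after its update, $r$ is orthogonal to its old direction, and the atom has moved by $O_h(\delta)$. Thus $\alpha(w)=O_h(1)$ at that time. Apply (17) and (18) to the at most six carrier steps and $P$ other steps before its next update. This gives
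$$|\alpha(w)|\le O_h(1)+O(h^3K) \tag{24}$$
at all times.

Now put
$$\zeta_j=(-1)^j\,w^T(d_j-y_0/2)/\delta^2 .$$
For opposite parities, $|\zeta_j-\zeta_k|=|w^Tv_{jk}|/\delta^2$. By (17) and (24), a carrier update has the form
$$\Delta\zeta_j=\iota h(\zeta_k-\zeta_j)+O_h(1)+O(h^2K).$$
The update of $w$ changes the differences $\zeta_j-\zeta_k$ by $O_h(1)$, since $\|v_{jk}\|=O(\delta)$. Rescaling $\delta$ changes them by $O(h^2K)$ per sweep.

The averaging here is the same as for the $g_j$ in (23). The contraction from step 3 therefore bounds the spread of the $\zeta_j$ by
$$O_h(1)+O\big(hK/c(\tau)\big).$$
For small $h$ and then large $K$, both this bound and (24) are less than $K/2$. This proves (C3).

**5) Distance from the reference configuration.** Each update changes its atom, and its coefficients other than $x_j$, by $O_K(\delta)$. By Lemma 1, $\delta$ stays positive and decays geometrically. The total change is thus $O_K(\delta_0)$, which is less than $\vartheta/2$ for small $\delta_0$. Active coefficients satisfy $x_j=1+O(\delta^2)$. This proves (C1) and closes the induction.

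### E. Openness and Failure of Criticality

All threshold comparisons in the first sweep of the constructed run are strict. Near the chosen triple $(Y,C^0,D^0)$, the result of that sweep therefore depends continuously on the triple and has constant support. This includes perturbations of the zero entries of $C^0$.

The induction above uses only bounds on the starting values of the scaled variables and residuals. With $\delta_0$ fixed, these bounds persist under sufficiently small changes of $Y$ and of the state after the first sweep. The induction thus applies from the second sweep for every triple in some open neighborhood $\mathcal U$.

For each such triple, every phase ends, so the cycle repeats forever. In every cycle, carrier $4$ switches off in one sweep and carrier $0$ switches on only in the next. Hence $\|C^t-C^{t-1}\|\ge1$ infinitely often, which is assertion 1.

Between those two sweeps, carrier $1$ is the only active carrier. Take an accumulation point of these iterates. Since $\delta\to0$, it satisfies $r_1=r_2=r_3=0$ and $x_1=1$. For the code $c$ of carrier $1$, we then have
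$$Rc=r_0=y_0-d_1=u_0+O(\vartheta),\qquad d_1=u_1+O(\vartheta).$$
Thus $Rc$ is not a multiple of $d_1$, and the point is not critical. This is assertion 2. Assertion 3 follows from assertion 1 and Theorem 1. ∎
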